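# INDIVIDUAL LOWER BOUNDS FOR DENSITY ESTIMATES OF NEARLY MINIMAL INFLUENCE

Claude

*Autonomous unpublished manuscript*

We study density estimates $f_n$ on $R^d$, linear or not, that have *influence* at most $\Lambda$: replacing one of the $n$ observations moves $f_n$ by at most $2\Lambda/n$ in $L_1$, in root mean square. A kernel estimate with a nonnegative kernel and a nonrandom bandwidth has this property with $\Lambda=1$. Put $J_n=E\int|f_n-f|$ and

$$r_{n,k}(\Lambda)=\min\{n^{-2/(k+4)},\ n^{-1/2}(\Lambda-1)^{-k/4}\}.$$

For $1\le\Lambda\le1+\eta$, where $\eta$ and $c$ are positive constants depending on the density or model, we prove:

(i) At each density in a regular class containing the normal, Student and logistic laws, every location–scale equivariant estimate has $J_n\ge c\,r_{n,d}(\Lambda)$. Under additional smoothness and moment conditions this order is attained.

(ii) In a smooth parametric model where the direction of the score fills $k$ dimensions, every estimate, equivariant or not, has average error at least $c\,r_{n,k}(\Lambda)$.

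(iii) Every density lies in a $(d+1)$-parameter family in which estimates with $\Lambda=1$ can have $J_n=o(n^{-2/(d+4)})$ only on a Lebesgue null set.

*Key words and phrases.* Density estimation, lower bounds, bounded differences, influence, saturation, information inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. An *estimate* is a measurable function $f_n(y;X_1,\dots,X_n)$ that is a density in $y$. We write $\|\cdot\|$ for the $L_1$ norm, $|\cdot|$ for the Euclidean norm, and

$$J_n(f)=E\|f_n-f\|.$$

Devroye and Penrod (1984) asked how well an estimate can do at the densities most favorable to it. For kernel estimates on the line whose kernel is a bounded even density with compact support, they showed that no $f$ and no bandwidth give an error of smaller order than $n^{-2/5}$. This was developed by Devroye and Györfi (1985), extended to other kernels by Devroye (1988, 1989), and carried to $R^d$, with rate $n^{-2/(d+4)}$, by Holmström and Klemelä (1992). These results use the formula for the estimate, from which its bias and variance can be computed.

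Our aim is to identify a property of the kernel estimate that is responsible for the rate, and to prove the bound for all estimates having that property. Let $f_n^{i,x}$ be the estimate computed with $X_i$ replaced by $x$. The *influence* of $f_n$ at $f$ is

$$\Lambda_n(f)=\frac n2\,\max_i\,\sup_{x,x'}\big(E\|f_n^{i,x}-f_n^{i,x'}\|^2\big)^{1/2}. \tag{1}$$

It is a finite-sample relative of the gross-error sensitivity of Hampel (1974). We have $\Lambda_n(f)\le1$ for all $f$ if

$$\|f_n^{i,x}-f_n^{i,x'}\|\le2/n\quad\text{for all } i,x,x' \text{ and all samples}, \tag{2}$$

that is, if no observation can displace more than its own share $1/n$ of the mass. Condition (2) is the source of the distribution-free concentration of the $L_1$ error (Devroye, 1991). It holds for nonnegative kernel estimates and histograms with nonrandom smoothing parameters. It survives any further processing that preserves order and mass, however nonlinear (Crandall and Tartar, 1980).

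A bound at a single $f$ must exclude the constant estimate $f_n\equiv f$. We first do so by requiring that the estimate not depend on the origin or the unit of measurement. For $\theta=(a,b)\in R^d\times(0,\infty)$, put $g^\theta(y)=b^{-d}g((y-a)/b)$. An estimate is *equivariant* if, for each $\theta$ and almost every sample, the substitution $X_i\to a+bX_i$ turns $f_n$ into $(f_n)^\theta$. Such an estimate may use full knowledge of the shape of $f$. The derivative of $f^\theta$ at $\theta_0=(0,1)$ is

$$v_f=-\big(\nabla f,\ \operatorname{div}(xf)\big)\in R^{d+1}.$$

Let $\mathscr F$ be the class of continuously differentiable densities such that

$$\int(1+|x|)|\nabla f|<\infty,\qquad \sup|x|^df(x)<\infty,\qquad v_f=|v_f|\,\sigma,$$

where $\sigma$ is a $C^1$ map from $R^d$ to the unit sphere $S^d$ and $(1+|x|)|\nabla\sigma(x)|$ is bounded. With $r_{n,k}$ as in the abstract, so that $r_{n,k}(1)=n^{-2/(k+4)}$, our main result is the following.

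**THEOREM 1.** (i) *For each $f\in\mathscr F$ there are $c,\eta>0$ such that, for all $n$ and all $\Lambda\in[1,1+\eta]$, every equivariant estimate with $\Lambda_n(f)\le\Lambda$ satisfies*

$$J_n(f)\ge c\,r_{n,d}(\Lambda). \tag{3}$$

*In particular, $\Lambda_n(f)\le1$ implies $J_n(f)\ge cn^{-2/(d+4)}$.*

(ii) *Let $f$ be any weakly differentiable density such that $\int(1+|x|)|\nabla f|<\infty$ and the law of $v_f(X_1)/|v_f(X_1)|$ is not purely atomic. Then $\sqrt n\,J_n(f)\to\infty$ for every sequence of equivariant estimates with $\limsup\Lambda_n(f)\le1$.*

**REMARK 1.** (*The class $\mathscr F$.*) The condition on $\sigma$ holds if $v_f$ is a nonnegative multiple of a nonvanishing $C^1$ field $s$ with $(1+|x|)|\nabla s|\le C|s|$. For the standard normal density take $s=(x,|x|^2-d)$. Quadratic fields also serve for densities proportional to $(1+|x|^2)^{-a}$, $a>d/2$, and to $(1-|x|^2)_+^a$, $a>1$. For products of logistic densities and for finite normal mixtures on the line take $s=v_f/f$. The same choice works for every positive $C^2$ density that is normal outside a compact set, so $\mathscr F$ is dense among all densities.

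**REMARK 2.** (*The value $\Lambda=1$.*) The proof shows that $\Lambda_n(f)\ge1-CJ_n(f)$ for equivariant estimates and $f\in\mathscr F$. Thus 1 is asymptotically the least influence compatible with consistency. At this level, knowing that the data are exactly normal does not improve on the rate of the kernel estimate.

**THEOREM 2.** (Sharpness.) *Let $f\in\mathscr F$ have derivatives up to order three that are integrable against $1+|x|$, and let $\int|x|^{d+1}f<\infty$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\Lambda\in[1,2]$, some equivariant estimate has*

$$\Lambda_n(f)\le\Lambda,\qquad J_n(f)\le C\,r_{n,d}(\Lambda).$$

For such a density and small $\varepsilon$ and $\Lambda-1$, the sample size needed for error $\varepsilon$ is therefore of exact order

$$\varepsilon^{-2}(\varepsilon+\Lambda-1)^{-d/2}.$$

Theorem 1 comes from an inequality of Cramér–Rao type, in which the role of the Fisher information is played by the distribution of the *direction* of the score. Let $v:R^d\to R^p$ be integrable with $\int v=0$, and put

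$$w(y)=\sum_{i=1}^n\int v(x)\,Ef_n^{i,x}(y)\,dx. \tag{4}$$

If $v$ is the $L_1$ derivative at $f$ of a family $f_\theta$, then $w$ is the $L_1$ derivative of $E_\theta f_n$, by the product rule. Put $\sigma=v/|v|$ on $\{v\ne0\}$. For a Borel set $B\subset\{v\ne0\}$ with $\int_Bf>0$, define

$$m(h)=\sup_{|e|=1}\int_{B\cap\{|\sigma-e|\le h\}}f .$$

We say that $(f,v)$ has *score dimension at least* $k>0$ if $m(h)\le Ch^k$ for some $B$, some $C$ and all $h>0$.

**THEOREM 3.** (Information inequality.) (i) *Every estimate with $\Lambda_n(f)\le\Lambda$ satisfies $\int|u\cdot w|\le\Lambda\int|u\cdot v|$ for all $u\in R^p$, and $\int|w|\le\Lambda\int|v|$.*

(ii) *Suppose that $m(h)\to0$ as $h\downarrow0$. There are $c,\delta_0>0$, depending only on $f,v,B$, with the following property. If $\Lambda\in[1,2]$, $\delta\in(0,\delta_0]$, $\Lambda_n(f)\le\Lambda$ and $\int|w|\ge(\Lambda-\delta)\int|v|$, then*

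$$E\|f_n-g\|\ \ge\ \frac{c}{\sqrt{1+n\,m(\sqrt\delta)}} \tag{5}$$

*for every nonrandom integrable $g$. The same $c,\delta_0,m$ serve when the data have any density $\tilde f\ge f/2$, with the influence and all expectations computed under $\tilde f$.*

Theorem 3 also applies to estimates that are not equivariant. The conclusion then concerns most members of a family.

**THEOREM 4.** (Parametric models.) *Let $\Theta$ be an open ball in $R^p$, and let $\theta\mapsto f_\theta$ be a family of densities that is continuously differentiable in $L_1$, with derivative $v_\theta=|v_\theta|\sigma_\theta$. Assume that the unit vectors $\sigma_\theta(y)$ are measurable in $y$ and $C^1$ in $\theta$, with uniformly bounded derivatives, and that each $(f_\theta,v_\theta)$ has score dimension at least $k$. There are $c,\eta>0$ such that, for all $n$ and $\Lambda\in[1,1+\eta]$, every estimate with $\sup_\theta\Lambda_n(f_\theta)\le\Lambda$ satisfies*

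$$\int_\Theta J_n(f_\theta)\,d\theta\ge c\,r_{n,k}(\Lambda).$$

**THEOREM 5.** (Arbitrary densities.) *Let $f$ be any density, and let $X$ have density $f$. Let $s:R^d\to R^{d+1}$ be measurable with $0<|s|\le1$ and $Es(X)=0$, and suppose that $s(X)/|s(X)|$ has a density on $S^d$. Put $f_\theta=(1+\theta\cdot s)f$ for $|\theta|<1/2$. For all $n$, all $t>0$ and every estimate with $\sup_\theta\Lambda_n(f_\theta)\le1$,*

$$\operatorname{vol}\{\theta:\ J_n(f_\theta)\le t\,n^{-2/(d+4)}\}\le Ct, \tag{6}$$

*where $C$ depends only on the law of $s(X)$. Hence any sequence of such estimates has $\limsup n^{2/(d+4)}J_n(f_\theta)>0$ for almost all $\theta$.*

**REMARK 3.** (*Choice of $s$.*) For every $f$ there is an $s$ that makes $s(X)$ uniform on $S^d$. The constant in (6) is then distribution-free.

One can instead take $s$ real analytic, so the slow rate is not caused by a rough perturbation. Let $\tau=(\tanh x_1,\dots,\tanh x_d)$, and let $s$ be a small multiple of $(\tau-\bar\tau,|\tau|^2-M)$, where $\bar\tau=E\tau(X)$ and $M=E|\tau(X)|^2$. The determinant formed by this vector and its derivatives in $\tau$ has absolute value $|\tau-\bar\tau|^2+M-|\bar\tau|^2>0$. So $s/|s|$ is a local diffeomorphism, and Theorem 5 applies whatever $f$ is.

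**REMARK 4.** (*The exponent in Theorem 4.*) We do not claim that the bound is attained in every model, but for each integer $k\ge1$ it is attained in some model. Let $s(X)$ be uniform on $S^k$ and $f_\theta=(1+\theta\cdot s)f$, $|\theta|<1/2$. Let $\kappa_h(e,a)$ be the indicator of $|e-a|\le h$, divided by the uniform probability of that cap. The function

$$f(y)\Big[1+A\Big(n^{-1}\sum_i\kappa_h(s(y),s(X_i))-1\Big)\Big]$$

has integral one and differences at most $2A/n$. Its mean is $(1+A\lambda_h\theta\cdot s)f$, where $1-h^2/2\le\lambda_h\le1$, and its expected distance from the mean is $O(A(nh^k)^{-1/2})$. Take $h^2=\max(\Lambda-1,n^{-2/(k+4)})$ and $A=\min(\Lambda,1/\lambda_h)$, and apply Lemma 3 below. The error is $O(r_{n,k}(\Lambda))$ for $1\le\Lambda\le2$.

**REMARK 5.** (*What holds at all densities.*) The constant in (3) depends on $f$, so Theorem 1 does not contain the theorem of Devroye and Penrod. In fact, under (2) and translation equivariance alone, the best bound valid at all densities on the line has order $n^{-1/2}$.

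For the lower bound, choose a translate of $f$ at $L_1$ distance 1. Couple the two samples so that they differ in $D$ places, with $D$ binomial $(n,1/2)$. By (2), $2J_n(f)\ge E(1-2D/n)_+$. Khinchine's inequality with the constant of Szarek (1976) gives $J_n(f)\ge(32n)^{-1/2}$, in any dimension.

For the upper bound, regard the $X_i$ as arrival times at a single server with service time $1/n$, and let $f_n$ be the indicator of the busy set. An extra arrival enlarges that set by measure $1/n$, so (2) holds. If $f$ is uniform on $[0,1]$, the busy set lies in $[0,1+D_n]$, where $D_n$ is the Kolmogorov statistic. Hence $J_n(f)\le2ED_n=O(n^{-1/2})$.

**REMARK 6.** (*Related work.*) Chakraborty, Luo and Barber (2026) study minimax estimation of means and regression functions under stability constraints. The coupling in Remark 5 is of the kind they use. For a bounded mean they find that the critical level of stability already permits the parametric rate, in contrast with (3). Iverson, Kamath, Mouzakis and Smith (2026) bound the sensitivity of estimates of a normal mean, and Derumigny and Schmidt-Hieber (2023) give bias–variance inequalities for general estimates over classes of functions.

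The integration against a prior in Theorem 4 is borrowed from the van Trees inequality (Gill and Levit, 1995) and from fingerprinting arguments (see Kamath, Mouzakis and Singhal, 2022). That an $L_1$ contraction which nearly fixes a few functions must be close to the identity is a theme of Korovkin theory (Wulbert, 1968). Theorem 3 is a quantitative statement in that spirit for nonlinear functions of a random sample.

## 2. Proofs.

Positive constants $c,C$ may change from line to line. They never depend on $n$, $\Lambda$, $\delta$ or the estimate. We write $t_-=\max(-t,0)$, and $U$ denotes a uniform random unit vector in $R^p$.

The proof of Theorem 3 has two parts. If $\int|w|$ is nearly as large as the influence permits, then moving an observation changes the estimate mainly on a small set determined by the old and new score directions. Many such local changes then add up to a large random error. The first part rests on the following deterministic lemma.

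**LEMMA 1.** *Let $p\ge2$, $\int v=0$, $\int|v|=1$, and $\int(u\cdot v)_+\ge\kappa>0$ for all unit vectors $u$. Put $\nu(dx)=|v(x)|dx$. Fix a unit vector $e$, and let $q(x)$ be the length of the projection of $\sigma(x)$ on $e^\perp$. For every measurable real function $F$,*

$$\iint|F(x)-F(x')|\,q(x)^2q(x')^2\,d\nu\,d\nu\le C\,Q,$$

*where $C$ depends only on $p$ and $\kappa$, and*

$$Q=E\iint(U\cdot v(x))_+(U\cdot v(x'))_-\big[\operatorname{sgn}(U\cdot e)\,(F(x)-F(x'))\big]_-\,dx\,dx'.$$

**PROOF.** By homogeneity, replacing the law of $U$ by Lebesgue measure on the ball of radius 2 multiplies $Q$ by a constant. For $z\in e^\perp$ with $|z|\le1$ and $0<t\le\kappa|z|/2$, put

$$\alpha=(z\cdot\sigma-t)_+,\qquad\beta=(-z\cdot\sigma-t)_+,$$

$$I(z,t)=\iint\alpha(x)\beta(x')|F(x)-F(x')|\,d\nu\,d\nu .$$

For $u=z+te$ we have $(u\cdot\sigma)_+\ge\alpha$ and $(u\cdot\sigma)_-\ge\beta$. For $u=-z+te$ the same holds with $\alpha$ and $\beta$ exchanged. In both cases $u\cdot e>0$. Add the two contributions to $Q$, exchanging the names $x,x'$ in the second. This gives

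$$\iint I(z,t)\,dt\,dz\le CQ. \tag{7}$$

Both $\int\alpha\,d\nu$ and $\int\beta\,d\nu$ lie in $[\kappa|z|/2,|z|]$. Use the triangle inequality through a third point whose law is proportional to $\beta\,d\nu$. It yields

$$\iint\alpha(x)\alpha(x')|F(x)-F(x')|\,d\nu\,d\nu\le4I(z,t)/\kappa .$$

The same bound holds with $\beta$ in place of $\alpha$. Since $\alpha+\beta=(|z\cdot\sigma|-t)_+$,

$$\iint(|z\cdot\sigma(x)|-t)_+(|z\cdot\sigma(x')|-t)_+|F(x)-F(x')|\,d\nu\,d\nu\le(2+8/\kappa)I(z,t). \tag{8}$$

Fix $x,x'$ and write $q=q(x)$, $q'=q(x')$. For a small $c_1\le\kappa/2$, depending only on $p$ and $\kappa$, the conditions

$$|z|\ge1/2,\qquad|z\cdot\sigma(x)|\ge c_1q,\qquad|z\cdot\sigma(x')|\ge c_1q'$$

hold on at least a quarter of the unit ball of $e^\perp$. For these $z$, all $0<t\le c_1\min(q,q')/2$ are admissible, and the weight in (8) is at least $c_1^2qq'/4$. Its integral over $(z,t)$ is thus at least $c\,qq'\min(q,q')\ge c\,q^2q'^2$. Integrate (8) and use (7). □

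**PROOF OF THEOREM 3.** Averaging $f_n$ over permutations of the data preserves $w$ and increases neither the influence nor $E\|f_n-g\|$. So let $f_n$ be symmetric. We may assume that $\int|v|=1$. We also replace $R^p$ by the smallest subspace containing almost all values of $v$; it contains the values of $w$ as well. Then

$$N(u):=\int(u\cdot v)_+=\int(u\cdot v)_-=\tfrac12\int|u\cdot v|$$

lies in $[\kappa,1/2]$ for all unit $u$, for some $\kappa>0$.

*Step 1: an identity.* Let $Z=(X_2,\dots,X_n)$ and

$$\Delta(y)=\Delta(y;x,x',Z)=n\,[f_n(y;x,Z)-f_n(y;x',Z)].$$

Thus $E\|\Delta\|^2\le4\Lambda^2$ for all $x,x'$. Let $\phi=w/|w|$, with $\phi$ equal to a fixed unit vector where $w=0$. Define

$$D_u(x,x')=2\Lambda-E\int\Delta\,\operatorname{sgn}(u\cdot\phi)\,dy .$$

Since $E\|\Delta\|\le2\Lambda$,

$$D_u(x,x')\ge2E\int[\operatorname{sgn}(u\cdot\phi)\,\Delta]_-\,dy\ge0. \tag{9}$$

By (4), the integral of $E\Delta(y)$ against $(u\cdot v(x))_+(u\cdot v(x'))_-\,dx\,dx'$ is $N(u)\,u\cdot w(y)$. Therefore

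$$\iint(u\cdot v(x))_+(u\cdot v(x'))_-D_u\,dx\,dx'=N(u)\Big(\Lambda\int|u\cdot v|-\int|u\cdot w|\Big).$$

The left side is nonnegative, which proves the first inequality of (i). The second follows by averaging over $u$, because $E|U\cdot a|=|a|\,E|U_1|$. Under the hypotheses of (ii), the same averaging gives

$$E\iint(U\cdot v(x))_+(U\cdot v(x'))_-D_U(x,x')\,dx\,dx'\le\delta. \tag{10}$$

For each $y$ and $Z$, apply Lemma 1 with $e=\phi(y)$ and $F(x)=nf_n(y;x,Z)$. Here $p\ge2$ because $m(0+)=0$. Write $q_y$ for the corresponding function $q$. By (9) and (10),

$$\iint E\int|\Delta(y)|\,q_y(x)^2q_y(x')^2\,dy\,d\nu\,d\nu\le C\delta. \tag{11}$$

*Step 2: the change is local.* For unit vectors put $\rho(e,e')=\min(|e-e'|,|e+e'|)$. The image of $f1_B\,dx$ under $\sigma$ has no atoms, so its support contains two points $a_1,a_2$ with $\gamma:=\rho(a_1,a_2)/20>0$. Choose sets $B_j\subset B\cap\{|\sigma-a_j|\le\gamma\}$ of positive probability on which $|v|\ge cf$. Let $\mu_j$ be $f$ conditioned on $B_j$, so that $|v|\ge c\mu_j$. From now on $\Delta$ is evaluated at $(x,x')=(\xi,\xi')$, where $\xi\sim\mu_1$, $\xi'\sim\mu_2$ and $Z$ are independent.

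If $u$ is within $\gamma$ of $(a_1-a_2)/|a_1-a_2|$, then $u\cdot\sigma\ge8\gamma$ on $B_1$ and $u\cdot\sigma\le-8\gamma$ on $B_2$. By (10), one such $u$ has $ED_u(\xi,\xi')\le C\delta$. Fix it and put $\chi=\operatorname{sgn}(u\cdot\phi)$. As $\Lambda\ge1$,

$$E\int\Delta\chi\ge2-C\delta. \tag{12}$$

Call $y$ *far* if $\phi(y)$ is at $\rho$-distance greater than $h$ from both $\sigma(\xi)$ and $\sigma(\xi')$. One of these two distances is always at least $9\gamma$, and $q_y(x)\ge\rho(\phi(y),\sigma(x))/\sqrt2$. Thus (11) gives

$$E\int_{\rm far}|\Delta|\le C\delta/h^2 .$$

Take $h=M\sqrt\delta$, with the constant $M$ so large that this bound is at most $1/4$. Then take $\delta_0$ so small that $h\le1$ and the right side of (12) is at least $7/4$.

Partition the unit sphere into finitely many Borel cells of diameter at most $h$, in such a way that any ball of radius $h$ meets at most $C$ cells. Let $Q(y)$ be the cell containing $\phi(y)$. For a cell $Q$, let $a_Q=1$ if $Q$ has a point within $\rho$-distance $h$ of $\sigma(\xi)$ or $\sigma(\xi')$, and let $a_Q=0$ otherwise. Then

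$$\sum_Qa_Q\le C,\qquad Ea_Q\le Cm(2h)\le Cm(\sqrt\delta),\qquad E\int\Delta\,\chi\,a_{Q(y)}\,dy\ge\tfrac32. \tag{13}$$

For the middle inequality, cover a cap of radius $2h$ by a bounded number of caps of radius $\sqrt\delta$. For the last, note that $y$ is far whenever $a_{Q(y)}=0$.

*Step 3: local changes accumulate.* Fix $\lambda\in(0,1)$ with $\lambda(\mu_1+\mu_2)\le f$. The density of the data, whether $f$ or $\tilde f$, can be written as $\lambda(\mu_1+\mu_2)/2+(1-\lambda)\mu_0$ with $\mu_0$ a density. For each $i$, take independently a Bernoulli $(\lambda)$ variable $I_i$, a symmetric sign $\epsilon_i$, and points $\xi_i\sim\mu_1$, $\xi_i'\sim\mu_2$, $\zeta_i\sim\mu_0$. Realize the sample as

$$X_i=\begin{cases}\xi_i,&I_i=1,\ \epsilon_i=1,\\ \xi_i',&I_i=1,\ \epsilon_i=-1,\\ \zeta_i,&I_i=0.\end{cases}$$

Let $a_{Q,i}$ and $\Delta_i$ be the quantities of Step 2 formed from $\xi_i$, $\xi_i'$ and $(X_j)_{j\ne i}$.

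Let $L$ be a positive integer. For each cell consider the random walk $S_{Q,j}=\sum_{i\le j}\epsilon_iI_ia_{Q,i}$, and let $A_{Q,i}$ be the event that $|S_{Q,j}|<L$ for all $j<i$. The stopped walk

$$G_Q=\sum_{i=1}^n\epsilon_iI_ia_{Q,i}1_{A_{Q,i}}$$

satisfies $|G_Q|\le L$ and $EG_Q=0$. Averaging over $(I_i,\epsilon_i)$ in its $i$th term, we obtain

$$L\,E\|f_n-g\|\ge E\int f_n\,\chi\,G_{Q(y)}\,dy=\frac{\lambda}{2n}\sum_{i=1}^nE\int\Delta_i\,\chi\,a_{Q(y),i}\,1_{A_{Q(y),i}}\,dy. \tag{14}$$

Let $H_i$ be the event that $A_{Q,i}$ fails for some $Q$ with $a_{Q,i}=1$. The events $A_{Q,i}$ are independent of $(\xi_i,\xi_i')$. By (13) and Kolmogorov's maximal inequality,

$$P(H_i)\le Cn\,m(\sqrt\delta)/L^2 .$$

We can therefore choose $L\le C(1+nm(\sqrt\delta))^{1/2}$ with $P(H_i)\le1/64$ for all $i$. By (13) and the Cauchy–Schwarz inequality, each expectation in the last sum of (14) is at least

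$$\tfrac32-E(\|\Delta_i\|1_{H_i})\ge\tfrac32-2\Lambda/8\ge1 .$$

Hence $E\|f_n-g\|\ge\lambda/(2L)$, which is (5). □

**NOTE.** If $v=sf$ and $B$ is defined by a condition on $s$, every choice above can be made in terms of the law of $s(X)$. The constants then depend only on that law.

We shall also use an elementary computation. Put $b_n=\max(\Lambda-1,n^{-2/(k+4)})$. Then $r_{n,k}(\Lambda)=(nb_n^{k/2})^{-1/2}\le\min(b_n,1)$. Consequently,

$$0<\delta\le C(\Lambda-1+r_{n,k}(\Lambda))\quad\text{implies}\quad(1+n\delta^{k/2})^{-1/2}\ge c\,r_{n,k}(\Lambda). \tag{15}$$

**LEMMA 2.** *If $f\in\mathscr F$, then $(f,v_f)$ has score dimension at least $d$.*

**PROOF.** Put $\omega=f^{-1/d}$, a continuous function with values in $(0,\infty]$. On $\{f>0\}$,

$$v_f=d\,\omega^{-d-1}\,(\nabla\omega,\ x\cdot\nabla\omega-\omega)\ne0 .$$

Since $\omega(x)\ge c|x|$, for $|z|<c$ the function $z\cdot x-\omega(x)$ attains its maximum $\omega^*(z)$ at a point where $f>0$ and $\nabla\omega=z$. At that point $\sigma$ is the direction of $(z,\omega^*(z))$.

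The function $\omega^*$ is convex and finite near 0, hence continuous there, and $\omega^*(0)<0$. By the intermediate value theorem along rays, $z/|\omega^*(z)|$ covers a neighborhood of 0. So $\sigma(\{f>0\})$ contains a neighborhood of $(0,-1)$ in $S^d$.

By Sard's theorem for $C^1$ maps between manifolds of equal dimension, $\sigma$ has rank $d$ at some point of $\{f>0\}$. Take for $B$ a small ball around that point, on which $\sigma$ is bi-Lipschitz and $f$ is positive and bounded. □

**PROOF OF THEOREM 1.** In both parts, the condition $\int(1+|x|)|\nabla f|<\infty$ makes $\theta\mapsto f^\theta$ differentiable in $L_1$, with derivative $v=v_f$ at $\theta_0$. Let $g=Ef_n$. By equivariance, the mean of $f_n$ under $f^\theta$ is $g^\theta$. Hence $w=-(\nabla g,\operatorname{div}(xg))$ in the sense of distributions.

For a $C^1$ field $\varphi=(\varphi',\varphi_0)$ with values in $R^d\times R$, put $\mathcal D\varphi=\operatorname{div}\varphi'+x\cdot\nabla\varphi_0$. If $\varphi$ has compact support and $|\varphi|\le1$, integration by parts gives

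$$\int|w|\ge\int\varphi\cdot w=\int\varphi\cdot v+\int(g-f)\,\mathcal D\varphi\ge\int\varphi\cdot v-\sup|\mathcal D\varphi|\;J_n(f). \tag{16}$$

(i) Take $\varphi(x)=\sigma(x)\psi(x/R)$, where $0\le\psi\le1$ is smooth, has compact support and equals 1 near 0. Then $\mathcal D\varphi$ is bounded uniformly in $R\ge1$. Letting $R\to\infty$ in (16), we find

$$\int|w|\ge(1-C_0J_n(f))\int|v| .$$

With Theorem 3(i), this proves the claim in Remark 2.

Take $B$ from Lemma 2 and $\delta_0\le1$ from Theorem 3. Put $\eta=\delta_0/2$ and $r=r_{n,d}(\Lambda)$. If $C_0J_n(f)\ge\eta r$, we are done. Otherwise Theorem 3(ii) applies with $\delta=\Lambda-1+\eta r\le\delta_0$. Use (5) with $f$ as the nonrandom function. Since $m(h)\le Ch^d$, (15) gives (3).

(ii) Note that $v\ne0$ almost everywhere on $\{f>0\}$. Let $B$ be the part of $\{v\ne0\}$ where $v/|v|$ is not an atom of its law. Then $\int_Bf>0$, and $m(0+)=0$ by compactness of the sphere.

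Suppose that $\sqrt nJ_n(f)$ is bounded along a subsequence. Fix $\delta\in(0,\delta_0]$ and choose $\varphi$ in (16) with $\int\varphi\cdot v\ge(1-\delta/3)\int|v|$. For large $n$ in the subsequence, the hypotheses of Theorem 3(ii) hold with $\Lambda=1+\delta/3$. So the lower limit of $\sqrt nJ_n(f)$ along the subsequence is at least $c\,m(\sqrt\delta)^{-1/2}$. Letting $\delta\downarrow0$ gives a contradiction. □

**PROOF OF THEOREM 4.** Let $g_\theta=E_\theta f_n$, with derivative $w_\theta$. Put $\bar J=\int_\Theta J_n(f_\theta)d\theta$ and $r=r_{n,k}(\Lambda)$. Fix a $C^1$ probability density $\pi$ with compact support in $\Theta$. Integration by parts in $\theta$ gives

$$\begin{aligned}\int\pi(\theta)\int(|v_\theta|-|w_\theta|)\,dy\,d\theta&\le\iint\pi\,\sigma_\theta\cdot(v_\theta-w_\theta)\,dy\,d\theta\\&=\iint(g_\theta-f_\theta)\operatorname{div}_\theta(\pi\sigma_\theta)\,dy\,d\theta\le C\bar J .\end{aligned}$$

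The function $\delta(\theta)=\Lambda-\int|w_\theta|/\int|v_\theta|$ is nonnegative by Theorem 3(i). Also, $\int|v_\theta|$ is bounded away from 0 and $\infty$ on the support of $\pi$. Hence

$$\int\pi(\theta)\delta(\theta)\,d\theta\le C_0(\Lambda-1+\bar J). \tag{17}$$

Let $\Theta_j$ be the set of $\theta$ at which Theorem 3(ii) holds with $\delta_0=1/j$ and with the right side of (5) replaced by $j^{-1}(1+n\delta^{k/2})^{-1/2}$. These sets depend only on the model, and they increase to $\Theta$. Fix $j$ such that $\Theta_j$ has outer $\pi$-measure at least $3/4$, and put $\eta=\min(1,1/(8C_0j))$.

If $\bar J\ge\eta r$, we are done. Otherwise let $\delta=4C_0(\Lambda-1+\eta r)\le1/j$. By (17) and Markov's inequality, $\delta(\theta)\le\delta$ on a set of $\pi$-measure at least $3/4$. Its intersection with $\Theta_j$ has outer measure at least $1/2$, and there $J_n(f_\theta)\ge cr$ by (15). Since $J_n(f_\theta)$ is continuous in $\theta$ and $\pi$ is bounded, $\bar J\ge cr$. □

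**PROOF OF THEOREM 5.** Here $v=sf$ does not depend on $\theta$, and $f_\theta\ge f/2$. Let $B$ be the part of $\{f>0\}$ on which the density of $s(X)/|s(X)|$, evaluated at $s/|s|$, is below a large constant. Then $m(h)\le Ch^d$, and Theorem 3(ii) holds at every $\theta$ with the same constants.

Put $\varepsilon=tn^{-2/(d+4)}$ and let $A$ be the set in (6). We may assume that $t$ is small and that $V=\operatorname{vol}(A)>0$. With $g_\theta,w_\theta$ as above and $u$ a unit vector, let

$$H_u(\theta)=\int\operatorname{sgn}(u\cdot s)\,(f_\theta-g_\theta).$$

By Theorem 3(i),

$$u\cdot\nabla H_u(\theta)\ge\int|u\cdot v|-\int|u\cdot w_\theta|\ge0$$

throughout the ball. Moreover, $|H_u|\le\varepsilon$ on $A$. So on each line parallel to $u$, the integral of $u\cdot\nabla H_u$ over $A$ is at most $2\varepsilon$. Integrating over these lines and averaging over $u$, we get

$$\int_A\Big(1-\frac{\int|w_\theta|}{\int|v|}\Big)d\theta\le C_0\varepsilon .$$

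Thus at some $\theta\in A$ the integrand is at most $\delta:=C_0\varepsilon/V$.

If $\delta>\delta_0$, then $V\le C\varepsilon\le Ct$. If $\delta\le\delta_0$, then (5) gives $1+Cn\delta^{d/2}\ge c^2/\varepsilon^2$. As $\varepsilon\le t$ is small, this implies

$$V\le C\varepsilon\,(n\varepsilon^2)^{2/d}=Ct^{1+4/d}\le Ct .$$

This proves (6), and the Note gives the stated dependence of $C$. By Fatou's lemma, the set where $n^{2/(d+4)}J_n(f_\theta)\to0$ has volume at most $Ct$ for every $t>0$. □

For Theorem 2 we need to turn a signed estimate into a density without increasing its influence. The correction studied by Glad, Hjort and Ushakov (2003) does this.

**LEMMA 3.** *For integrable $g$ with $\int g=1$, let $\Pi g=(g-t)_+$, where $t\ge0$ is chosen so that $\int\Pi g=1$. Then $\Pi$ fixes densities, commutes with $g\mapsto g^\theta$, and satisfies $\|\Pi g-\Pi g'\|\le\|g-g'\|$.*

**PROOF.** The level $t$ exists because $\int(g-t)_+$ decreases continuously from $\int g_+\ge1$ to 0. The first two claims are immediate. For the third, we may assume that $t\ge t'$. Then $\Pi g-\Pi g'\le(g-g')_+$. Both $\Pi g-\Pi g'$ and $g-g'$ have integral zero, so

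$$\|\Pi g-\Pi g'\|=2\int(\Pi g-\Pi g')_+\le2\int(g-g')_+=\|g-g'\|.\quad\square$$

**PROOF OF THEOREM 2.** The estimate will be symmetric in the data, so it suffices to vary $X_1$. Put $Z=(X_2,\dots,X_n)$ and $\Theta_0=\{|\theta-\theta_0|\le1/2\}$.

*A pilot estimate.* The marginal densities of $f$ are continuous, because $\nabla f$ is integrable. For $1\le j\le d$, choose $q_j$ at which the $j$th marginal density is positive. Choose a second such point $q_0>q_1$ for the first coordinate. Let $\hat q_0,\dots,\hat q_d$ be the order statistics at the corresponding quantile levels, and put

$$\hat b=\frac{\hat q_0-\hat q_1}{q_0-q_1},\qquad\hat a_j=\hat q_j-\hat bq_j,\qquad\hat\theta=(\hat a,\hat b).$$

This statistic is equivariant, and for large $n$ we have $\hat b>0$ for almost every sample.

Whatever $X_1$ is, each $\hat q_j$ lies between two fixed consecutive order statistics of $Z$. The marginal quantile functions are Lipschitz near the chosen levels. Binomial tail bounds and the moments of uniform order statistics and spacings therefore give an event $A$, depending only on $Z$, with the following properties. First, $P(A^c)\le Ce^{-cn}$. Second, on $A$ we have $\hat\theta(x,Z)\in\Theta_0$ for all $x$. Third, with $R=n\sup_{x,x'}|\hat\theta(x,Z)-\hat\theta(x',Z)|$,

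$$E(R^41_A)\le C,\qquad E(|\hat\theta-\theta_0|1_A)\le Cn^{-1/2}. \tag{18}$$

*A corrected kernel estimate.* Let $K$ be a smooth even density with compact support, and $K_h=h^{-d}K(\cdot/h)$. Let $n^{-1/(d+4)}\le h\le1$ and $\varepsilon=(nh^d)^{-1/2}$, so that $n^{-1/2}\le\varepsilon\le h^2$. For $\theta=(a,b)$ put

$$W_\theta=\frac1n\sum_{i=1}^nK_{bh}(\cdot-X_i)+(f-f*K_h)^\theta .$$

For a smooth compactly supported $M$ and $1/2\le b\le3/2$, let

$$N_M(b)=\Big\|\frac1n\sum_{i=2}^n\big(M_{bh}(\cdot-X_i)-f*M_{bh}\big)\Big\| .$$

Then $EN_M(b)\le n^{-1/2}\int\sqrt{f*(M_{bh})^2}\le C\varepsilon$, by the Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$. Changing one observation changes $N_M(b)$ by at most $C/n$. The bounded difference inequality (McDiarmid, 1989) then gives $EN_M(b)^4\le C\varepsilon^4$.

We have $\partial_bM_{bh}=b^{-1}\dot M_{bh}$, where $\dot M=-\operatorname{div}(xM)$. Hence

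$$\sup_bN_M(b)\le N_M(1)+2\int_{1/2}^{3/2}N_{\dot M}(b)\,db .$$

It follows that $N=\sup_b(N_K(b)+N_{\dot K}(b))$, which depends only on $Z$, satisfies $EN^4\le C\varepsilon^4$.

The function $\dot K$ is even and has integral zero. Taylor's formula and the assumptions on $f$ give $\|f*\dot K_{bh}\|\le Ch^2$ and

$$\int\big(|f-f*K_h|+(1+|x|)\,|\nabla(f-f*K_h)|\big)\le Ch^2 .$$

Consequently, for every value of $X_1$ and all $\theta,\theta'\in\Theta_0$,

$$\|W_{\theta_0}-f\|\le N+2/n,\qquad\|W_\theta-W_{\theta'}\|\le C(h^2+N)\,|\theta-\theta'|. \tag{19}$$

*Reducing the influence.* Let $\psi$ be the average of $K_b$ with $\log b$ uniform on $[\ell,2\ell]$. Then $\int|\nabla\psi|\le Ce^{-\ell}$ and $\|\operatorname{div}(x\psi)\|\le2/\ell$. We can thus fix $\ell$ so that the Lipschitz constant $\tau$ of $\theta\mapsto\psi^\theta$ on $\Theta_0$ satisfies $\tau^2E(R^21_A)\le1$. For $0\le\alpha\le1$ define

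$$f_n=\Pi\big((1-\alpha)W_{\hat\theta}+\alpha\,\psi^{\hat\theta}\big),$$

and put $f_n=K$ if $\hat b=0$. This is an equivariant estimate. By Lemma 3 and (19), on $A$,

$$n\|f_n^{1,x}-f_n^{1,x'}\|\le2(1-\alpha)+C(h^2+N)R+\alpha\tau R .$$

Off $A$ the left side is at most $2n$. By (18), the bound on $EN^4$ and $\varepsilon\le h^2$, there is a constant $C_1\ge1$, independent of $h$ and $\alpha$, such that

$$\Lambda_n(f)\le1-\alpha/2+C_1h^2 .$$

Lemma 3, (18) and (19) also give

$$J_n(f)\le C\varepsilon+2\alpha .$$

If $\Lambda-1\ge C_1n^{-2/(d+4)}$, take $\alpha=0$ and $h^2=(\Lambda-1)/C_1$. Otherwise take $h=n^{-1/(d+4)}$ and $\alpha=2C_1h^2$, which is at most 1 for large $n$. In either case $\Lambda_n(f)\le\Lambda$ and $J_n(f)\le C\,r_{n,d}(\Lambda)$. □
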